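# Sharp bounds on tube shrinking in geometric support vector regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi and Bennett showed that the maximum-margin plane between two vertically shifted reduced convex hulls turns a prescribed tube size $\varepsilon$ into a smaller effective size $\hat\varepsilon$. We determine how much smaller. If some plane tilted by an angle $\theta$ carries a tube of size $r<\varepsilon$, then $\hat\varepsilon-r\le\tan^2(\theta/2)(\varepsilon-r)$. This holds for hard and soft tubes and for every kernel, and the factor is attained. We then restart the method from its own effective size and find the exact worst-case contraction after any number of rounds. The process ends at the narrowest tube. For $\ell$ examples, with the number $n$ of attributes and the reduction parameter fixed, the worst-case number of rounds is $\Theta(\ell^{\lfloor n/2\rfloor+1})$. The same construction determines the worst-case order of the number of iterations of the LP-Newton method for linear programming, and shows that this method is not strongly polynomial.

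*Keywords:* Support vector regression; Reduced convex hulls; Nearest points; LP-Newton method

## 1. Introduction

Training a support vector classifier amounts to finding the nearest points of two polytopes, the convex hulls or reduced convex hulls of the two classes [3,6]. Bi and Bennett [4] carried this picture over to regression. Their method, RH-SVR, moves one copy of the reduced convex hull of the data up by $\varepsilon$, moves another down by $\varepsilon$, and bisects the nearest points of the copies. Their central result [4, Theorem 5] states that the bisecting plane is the middle of a tube about the reduced hull, of size (half-width) $\hat\varepsilon<\varepsilon$. Like $\nu$-SVR [16], the method therefore adjusts the tube to the data.

That theorem does not compare $\hat\varepsilon$ with the size of any other tube, so the guaranteed gain could be arbitrarily small. We replace the strict inequality by the best possible comparison. We also analyze the process in which $\hat\varepsilon$ is fed back as the next $\varepsilon$.

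This process has a counterpart in optimization. The LP-Newton method of Fujishige, Hayashi, Yamashita and Zimmermann [9] applies the same step to a zonotope. It was proposed as a route to strongly polynomial linear programming (see the discussion in [14]), and variants are still being developed [12]. Finite termination and bounds in terms of the encoding length are known [9,11]. Exponential examples exist for Wolfe's algorithm, which computes a single projection [8], and for the number of bends of a support vector solution path [10]. Neither gives a lower bound on the number of projections, since one step can skip many bends. We know of no earlier superpolynomial lower bound on that number.

Our contributions are the following.

- One application of RH-SVR reduces the gap to every competing tube by the factor $\tan^2(\theta/2)$, where $\theta$ is the tilt of the competitor. The factor cannot be lowered (Theorem 2).
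- For every $k$ we find the exact worst-case factor after $k$ rounds. It equals $\big((1+o(1))\,k^{-1}\ln\sec\theta\big)^k$ as $k\to\infty$ (Theorem 4).
- For each fixed reduction parameter, including the hard tube, the worst-case number of rounds needed to reach the narrowest tube is $(\Theta(\ell/n))^{\lfloor n/2\rfloor+1}$. With unrestricted dimension it is $2^{\Theta(\ell)}$ (Theorem 8 and Corollary 9).
- With $\ell$ variables and $n\le\ell/4$ equations, the LP-Newton method takes $(\Theta(\ell/n))^n$ iterations in the worst case (Theorem 10).

Sections 2 and 3 treat one round and several rounds. Section 4 builds slow instances, and Section 5 compares them with upper bounds. Section 6 turns to linear programming, and Section 7 states what remains open. Auxiliary facts are collected in the appendix.

## 2. How far does the ε-tube shrink?

Let $(x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,\ell$, be the data, and let $D\in[1/\ell,1]$ be the reduction parameter. Write
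$$\nu=\frac1{\ell D},\qquad \mu=\min(\nu,1-\nu),\qquad M=\lceil 1/D\rceil .$$
The reduced convex hull is
$$\mathcal S=\Big\{\sum_i u_i(x_i,y_i)\ \Big|\ \sum_i u_i=1,\ 0\le u_i\le D\Big\}.$$
The choice $D=1$ gives hard tubes. Put $\mathcal C=\frac12(\mathcal S-\mathcal S)$ and
$$r(w)=\max_{(x,y)\in\mathcal C}(y-w'x),\qquad \varepsilon_*=\min_w r(w),\qquad s(w)=\sqrt{1+\|w\|^2}.\tag{1}$$
Then $r(w)$ is half the range of $y-w'x$ over $\mathcal S$. It is therefore the size of the narrowest tube about $\mathcal S$ with slope $w$.

The guarantees of Sections 2 and 3 hold, with the same proofs, when the $x_i$ and $w$ lie in a Hilbert space. They thus cover every kernel.

We describe one step for an arbitrary polytope $\mathcal C$ that meets the vertical axis, keeping the notation (1). Linear programming duality gives $\varepsilon_*=\max\{y\mid(0,y)\in\mathcal C\}$.

**Lemma 1 (One projection).** *Let $\varepsilon>\varepsilon_*$, and let $z$ be the point of $\mathcal C$ nearest to $(0,\varepsilon)$. Then $(0,\varepsilon)-z=\lambda(-\bar w,1)$ for some $\lambda>0$ and $\bar w$. With $\hat\varepsilon=r(\bar w)$:*

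(i) *$z$ lies on the plane $y-\bar w'x=\hat\varepsilon$, and $\varepsilon-\hat\varepsilon=\lambda s(\bar w)^2$;*

(ii) *$\hat\varepsilon-r(w)\le\lambda\bar w'(w-\bar w)$ for all $w$;*

(iii) *$\bar w$ maximizes $(\varepsilon-r(w))/s(w)$.*

**Proof.** The vector $a=(0,\varepsilon)-z$ is nonzero, and $z$ maximizes the inner product with $a$ over $\mathcal C$. Let $\lambda$ be the last coordinate of $a$. Comparison with $(0,\varepsilon_*)\in\mathcal C$ gives $\lambda\varepsilon_*\le a'z=\lambda\varepsilon-\|a\|^2$, so $\lambda>0$. Hence $z=(\lambda\bar w,\varepsilon-\lambda)$ maximizes $y-\bar w'x$ over $\mathcal C$, which gives (i).

Evaluating $y-w'x$ at $z$ gives $r(w)\ge\varepsilon-\lambda(1+w'\bar w)$. Together with (i), this is (ii). By Cauchy–Schwarz it also gives $\varepsilon-r(w)\le\lambda s(w)s(\bar w)$, with equality at $w=\bar w$. This proves (iii). □

RH-SVR performs exactly this step. Its shifted hulls are $\mathcal U=\mathcal S+(0,\varepsilon)$ and $\mathcal V=\mathcal S-(0,\varepsilon)$, and $\mathcal U-\mathcal V=2((0,\varepsilon)-\mathcal C)$. They are therefore disjoint precisely when $\varepsilon>\varepsilon_*$, and their nearest points then differ by $2\lambda(-\bar w,1)$. These points minimize $y-\bar w'x$ over $\mathcal U$ and maximize it over $\mathcal V$. So the bisecting plane is the middle of the narrowest tube with slope $\bar w$. By (i), the size $\hat\varepsilon$ of that tube is the effective size defined in [4].

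**Theorem 2 (Sharp shrinking of the tube).** *Let $\varepsilon>\varepsilon_*$. For every slope $w$ with $r(w)<\varepsilon$, the tube constructed by RH-SVR satisfies*
$$\hat\varepsilon\le r(w)+\tan^2(\theta/2)\,\big(\varepsilon-r(w)\big),\qquad \theta=\arctan\|w\|.\tag{2}$$
*For every $D\in(0,1]$ and $\theta\in(0,\pi/2)$, equality holds for some data set with one attribute, some $\varepsilon$, and a slope $w$ with $r(w)=\varepsilon_*$.*

**Proof.** Define $g(t,u)=t(u-t)/(1+t^2)$. Lemma 1(i), (ii) and Cauchy–Schwarz give
$$\hat\varepsilon-r(w)\le(\varepsilon-\hat\varepsilon)\,g(\|\bar w\|,\|w\|).\tag{3}$$
Write $\|\bar w\|=\tan\varphi$. Then
$$g(\tan\varphi,\tan\theta)=\frac{\sin\varphi\,\sin(\theta-\varphi)}{\cos\theta}\le\frac{1-\cos\theta}{2\cos\theta}=:G .$$
Rearranging $\hat\varepsilon-r(w)\le G(\varepsilon-\hat\varepsilon)$ gives (2), because $G/(1+G)=\tan^2(\theta/2)$.

For equality, take $M$ copies of each of the points $\pm(1,\tan\theta)$. Then $\mathcal C$ is the segment joining them, and $r(w)=|\tan\theta-w|$. For $\varepsilon=\tan\theta+\cot(\theta/2)$ the nearest point is $(1,\tan\theta)$, so $\bar w=\tan(\theta/2)$. Thus $\hat\varepsilon=\tan\theta-\tan(\theta/2)=\tan^2(\theta/2)\,\varepsilon$. □

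Since $\tan^2(\theta/2)<1$, Theorem 2 contains the inequality $\hat\varepsilon<\varepsilon$ of [4]. If the narrowest tube has a slope of norm at most one, a single run removes more than 82% of the excess $\varepsilon-\varepsilon_*$.

## 3. Repeating the shrinking step

Start from any $\varepsilon_0>\varepsilon_*$. *Round $k$* applies Lemma 1 with $\varepsilon=\varepsilon_{k-1}$ and produces $z_k$, $\lambda_k$, a slope $w_k$, and the new size $\varepsilon_k=r(w_k)$. The process stops when $\varepsilon_k=\varepsilon_*$, and all later sizes are defined to be $\varepsilon_*$.

Finite termination was proved for zonotopes in [9]. We will need it in the following form.

**Proposition 3 (Rounds expose different faces).** *The faces $E_k=\{(x,y)\in\mathcal C\mid y-w_k'x=\varepsilon_k\}$ of the executed rounds are distinct. Hence the process stops, and its last slope has the least norm among all minimizers of $r$.*

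**Proof.** Let $j<k$. Since $r(w_k)<\varepsilon_j$, Lemma 1(ii) gives $w_j'w_k\ge0$. At the point $z_k\in E_k$, the function $y-w_j'x$ has the value
$$\varepsilon_{k-1}-\lambda_k(1+w_j'w_k)<\varepsilon_{k-1}\le\varepsilon_j .$$
So $z_k\notin E_j$. If round $k$ is the last and $r(w)=\varepsilon_*$, then Lemma 1(ii) gives $w_k'w\ge\|w_k\|^2$, whence $\|w\|\ge\|w_k\|$. □

For numbers $0<t_1<\dots<t_{k+1}=W$, let $P_0=1$ and $P_j=\prod_{i=1}^jg(t_i,t_{i+1})$. Define
$$\rho_k(W)=\sup_{t_1,\dots,t_k}\frac{P_k}{P_0+P_1+\dots+P_k},\qquad \rho_k(0)=0 .$$

**Theorem 4 (Exact contraction after $k$ rounds).** *For every $k\ge1$ and every $w$ with $r(w)<\varepsilon_0$,*
$$\varepsilon_k-r(w)\le\rho_k(\|w\|)\,\big(\varepsilon_0-r(w)\big).\tag{4}$$
*For each value $W>0$ of $\|w\|$, no smaller factor is valid for all data sets. This remains true if $n=1$, $r(w)=\varepsilon_*$, and either $D$ or $\nu\in(0,1)$ is prescribed. With $\kappa=\sqrt{1+W^2}$,*
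$$(k+1)^{-3/2}\min\big\{1,(\kappa^{1/(k+1)}-1)^k\big\}\le\rho_k(W)\le(\kappa^{1/k}-1)^k.\tag{5}$$

**Proof.** *The bound.* We may assume $\varepsilon_k>r(w)$. For $j\le k$ put $t_j=\|w_j\|$ and $\Delta_j=\varepsilon_{j-1}-\varepsilon_j$. Also put $t_{k+1}=\|w\|$ and $\Delta_{k+1}=\varepsilon_k-r(w)$. By (3),
$$0<\Delta_{j+1}\le\Delta_j\,g(t_j,t_{j+1}),\qquad j=1,\dots,k .$$
Hence $0<t_1<\dots<t_{k+1}$, and $\Delta_{j+1}/P_j$ is nonincreasing in $j$. It follows that
$$\varepsilon_0-r(w)=\sum_{j=0}^k\Delta_{j+1}\ge\frac{\Delta_{k+1}}{P_k}\sum_{j=0}^kP_j,$$
which gives (4).

*Sharpness.* Take any $0<t_1<\dots<t_{k+1}=W$. Put $e_j=P_j+\dots+P_k$ for $0\le j\le k$, and $e_{k+1}=0$. For $1\le j\le k$ define
$$\sigma_j=\frac{P_{j-1}t_j}{1+t_j^2},\qquad L_j(w)=e_j-\sigma_j(w-t_j).$$
Then $L_j(t_{j+1})=e_{j+1}$. For $j<k$ we also have $\sigma_{j+1}/\sigma_j=t_{j+1}(t_{j+1}-t_j)/(1+t_{j+1}^2)<1$. So $F=\max(0,L_1,\dots,L_k)$ satisfies $F(t_j)=e_j$ for $1\le j\le k+1$. Moreover $F(w)=\sum_j(\sigma_j-\sigma_{j+1})(t_{j+1}-w)_+$, where $\sigma_{k+1}=0$.

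For large $\ell$, Lemma A.1 supplies data with $r\ge K+F$ and with equality at every $t_j$. If $\varepsilon=K+e_{j-1}$ with $j\le k$, then for all $w$,
$$\varepsilon-r(w)\le e_{j-1}-L_j(w)=P_{j-1}\frac{1+t_jw}{1+t_j^2}\le P_{j-1}\frac{s(w)}{s(t_j)} .$$
Equality holds throughout exactly when $w=t_j$. By Lemma 1(iii), the round returns the slope $t_j$ and the size $K+e_j$. Starting from $\varepsilon_0=K+e_0$, and noting that $\varepsilon_*=r(W)=K$, we obtain the ratio $e_k/e_0=P_k/\sum_jP_j$.

*The estimates.* Write $g_i=g(t_i,t_{i+1})$. Cauchy–Schwarz gives $1+g_i\le s(t_{i+1})/s(t_i)$. By Hölder's inequality,
$$(1+P_k^{1/k})^k\le\prod_i(1+g_i)\le\kappa .$$
Since $P_0=1$, the upper estimate follows.

For the lower estimate let $q=\kappa^{1/(k+1)}$ and choose $t_i^2=q^{2i}-1$. Concavity of $i\mapsto1-q^{-2i}$ gives $t_{i+1}/t_i\le q\sqrt{(i+1)/i}$. Therefore
$$g_i=\frac{q^2-1}{1+t_{i+1}/t_i}\ge(q-1)\sqrt{\frac{i}{i+1}} .$$
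Thus $P_k/P_j\ge(k+1)^{-1/2}\min\{1,(q-1)^k\}$ for each $j$. Summing the reciprocals completes the proof. □

Telescoping products like the one behind the upper estimate in (5) are familiar from the Newton–Dinkelbach method [7,15]. For one round, that general argument uses only Lemma 1(iii) and gives the factor $1-1/\kappa$. The exact factor, from (2), is $1-2/(\kappa+1)$.

## 4. Constructing slowly shrinking tubes

The examples of Theorem 4 spend new data points on every round. To obtain many more rounds than points, we use additional attributes to make the process traverse one example repeatedly. The recursion is in the spirit of deformed products [2], and it uses widely separated scales as in [1]. The final rescaling of coordinates follows the stretching device of [10].

Write $w_{(1)}$ for the first coordinate of $w$.

**Definition 5 (Staircase).** A *staircase of length $N$* for $F:\mathbb R^d\to[0,\infty)$ consists of points $v_1,\dots,v_N$ with first coordinates $1\le t_1<\dots<t_N$, and numbers $\sigma_j\ge0$, such that

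(a) $F(w)\ge F(v_j)-\sigma_j(w_{(1)}-t_j)$ for all $w$ and $j$;

(b) $\sigma_jt_j<1/4$ for all $j$;

(c) $F(v_j)\ge F(v_{j+1})+1$ for $j<N$, and $F(v_N)=0$.

It is *narrow* if, for each $j$, the other coordinates of $v_j$ form a vector of norm at most $1/2$.

Rescaling all coordinates but the first makes any staircase narrow. A staircase persists when unused coordinates are appended. It also persists when $F$ is replaced by a larger function that agrees with it at the $v_j$.

**Lemma 6 (One stair per round).** *Suppose that $r-K$ has a narrow staircase of length $N$ for some constant $K$. Then the process takes at least $N$ rounds if $\varepsilon_0\ge r(v_1)+1$, and at least $N-1$ rounds if $\varepsilon_0\ge r(0)$.*

**Proof.** Here $\varepsilon_*=r(v_N)=K$. We claim that
$$\varepsilon\ge r(v_j)+\tfrac34\quad\Longrightarrow\quad\hat\varepsilon\ge r(v_j)-\tfrac14 .\tag{6}$$
Put $\eta=\varepsilon-r(v_j)\ge3/4$, and suppose that $\delta=r(v_j)-r(\bar w)>1/4$. By (a) and (b), $s(\bar w)>\bar w_{(1)}>t_j(1+4\delta)$. Narrowness and $t_j\ge1$ give $s(v_j)\le3t_j/2$. Hence
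$$\frac{\varepsilon-r(\bar w)}{s(\bar w)}<\frac{\eta+\delta}{t_j(1+4\delta)}\le\frac{2\eta}{3t_j}\le\frac{\varepsilon-r(v_j)}{s(v_j)} .$$
The middle inequality is equivalent to $\eta+3\delta\le8\eta\delta$, which holds because $\eta\le4\eta\delta$ and $3\delta\le4\eta\delta$. The display contradicts Lemma 1(iii), so (6) holds.

By (c), the conclusion of (6) for $j$ implies its hypothesis for $j+1$. If $\varepsilon_0\ge r(v_1)+1$, we therefore get $\varepsilon_{N-1}\ge r(v_N)+3/4>\varepsilon_*$. For the second assertion we may assume $N\ge2$. By (a) and (c), $r(0)\ge r(v_1)\ge r(v_2)+1$, so the same induction starts at $j=2$. □

A *hinge* is the positive part of an affine function.

**Lemma 7 (Long staircases).** *Let $m\ge2$ and $d\ge1$. There are functions on $\mathbb R^d$, with rational coefficients and with staircases of length $m^d$, of each of the following forms:*

(i) *a sum of fewer than $2md$ hinges;*

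(ii) *a sum $\Phi_1+\dots+\Phi_d$, in which $\Phi_1$ is a maximum of $m$ affine functions and every other $\Phi_i$ is a maximum of $2m$ affine functions.*

**Proof.** For $d=1$ take
$$F(t)=\sum_{h=1}^{m-1}\big(2-t/10^{2h-1}\big)_+,\qquad t_j=10^{2j-2},\quad j=1,\dots,m .$$
This function has both forms. It is differentiable at $t_j$, where exactly the terms with $h\ge j$ are positive. With $\sigma_j=-F'(t_j)$, convexity gives (a), and $\sigma_jt_j<1/9$. Between $t_j$ and $t_{j+1}$ no term increases, and term $j$ drops by $1.9$. Finally, $F(t_m)=0$.

Now suppose that $F$ has a staircase $(v_j,t_j,\sigma_j)_{j\le N}$. Choose an integer $T\ge\max\{t_N,F(v_1)\}$, and then a positive integer $Q$ so large that
$$\sigma_jt_j+2T/Q<1/4\quad\text{for all }j.\tag{7}$$
In particular $Q>8T$. For $1\le h,i\le m$ define
$$a_h(t)=4T-\frac{t}{Q^{2h-1}},\qquad b_h(t)=\frac{t}{Q^{2h}},\qquad c_i(t)=\sum_{h=i+1}^m\big(a_h(t)-b_h(t)\big).$$
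Then $c_i(t)=4T(m-i)-\gamma_it$ with $0\le\gamma_i\le2Q^{-2i-1}$. Let
$$H(t,u)=\sum_{h=1}^m\big[(u-b_h(t))_++(a_h(t)-u)_+\big],$$
$$\tilde H(t,u)=\max_{1\le i\le m}\big[c_i(t)+(u-b_i(t))_+\big].$$
Summand $h$ of $H$ is at least $a_h-b_h$ and at least $(u-b_h)_+$. Since also $c_m=0$, we have $H\ge\tilde H\ge0$.

Consider the point $(t,u)=(Q^{2i}t_j,t_j)$. For $h\le i$ we have $a_h\le0\le u\le b_h$, so summand $h$ vanishes. For $h>i$ we have $b_h\le u\le T\le a_h$, so summand $h$ equals $a_h-b_h$. Thus $H=\tilde H=c_i(t)$ at this point.

Define $G(t,w)$ to be $F(w)+H(t,w_{(1)})$ for form (i), and $F(w)+\tilde H(t,w_{(1)})$ for form (ii). This adds $2m$ hinges or one maximum of $2m$ affine functions, respectively. We show that the points $v_{ij}=(Q^{2i}t_j,v_j)$, in lexicographic order, form a staircase for $G$. Their first coordinates increase because $Q^2>T$.

Since $0\le\sigma_j\le1$, property (a) of $F$ gives, with $u=w_{(1)}$,
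$$\begin{aligned}G(t,w)&\ge F(v_j)-\sigma_j(u-t_j)+c_i(t)+\sigma_j(u-b_i(t))\\&=F(v_j)+c_i(t)-\sigma_j\big(t/Q^{2i}-t_j\big).\end{aligned}$$
The last expression is an affine function of $t$ alone, and it agrees with $G$ at $v_{ij}$. So (a) holds with $\sigma_{ij}=\gamma_i+\sigma_jQ^{-2i}$. Property (b) follows from (7), because $\sigma_{ij}Q^{2i}t_j\le2T/Q+\sigma_jt_j$.

For (c), note that
$$G(v_{ij})=F(v_j)+4T(m-i)-\gamma_iQ^{2i}t_j ,$$
where the subtracted term lies in $[0,1/4)$ and is nondecreasing in $j$. So $G$ drops by at least $1$ from $v_{ij}$ to $v_{i,j+1}$, and by at least $4T-\frac14-T\ge1$ from $v_{iN}$ to $v_{i+1,1}$. Also $G(v_{mN})=0$. Hence $G$ has a staircase of length $mN$, and the lemma follows by induction. □

## 5. Counting the rounds

Let $N(\ell,n,D)$ be the largest number of rounds of RH-SVR over all data sets of $\ell$ points with $n$ attributes and all starting sizes. Put $p=\lfloor n/2\rfloor+1$.

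**Theorem 8 (Rounds needed to reach the narrowest tube).** *There is an absolute constant $c$ such that*
$$\max\Big\{\Big\lfloor\frac{\ell}{2pM}\Big\rfloor^{p},\ \Big\lfloor\frac{\mu\ell}{2n}\Big\rfloor^{n}\Big\}\le N(\ell,n,D)\le\min\Big\{9^\ell,\ c^nM^{n+2}\Big(1+\frac{\ell}{Mn}\Big)^{p}\Big\}.$$

**Proof.** *Lower bounds.* Each is trivial unless the corresponding floor $m$ is at least $2$.

For the second bound, take form (i) of Lemma 7 with $d=n$ and make its staircase narrow. It has fewer than $2mn\le\mu\ell$ hinges. Lemma A.1(b) and Lemma 6 now give $m^n$ rounds.

For the first bound, take $F=\Phi_1+\dots+\Phi_p$ of form (ii) with $d=p$. If $p=1$, let $A=0$ and $B=\Phi_1$. If $p\ge2$, introduce variables $\xi_1,\dots,\xi_{p-2}$, set $\xi_{p-1}=-\sum_{i\le p-2}\xi_i$, and let
$$A=(p-1)\max_{i<p}(\Phi_i+\xi_i),\qquad B=\Phi_p .$$
Then $A+B\ge F$, with equality when the $\xi_i$ are chosen to make all the $\Phi_i+\xi_i$ equal. So $A+B$, a function of $2p-2\le n$ variables, inherits a staircase of length $m^p$.

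In both cases $A$ and $B$ have at most $2mp\le\ell/M$ affine pieces in total. Append unused coordinates and make the staircase narrow. Lemma A.1(a) and Lemma 6 give $m^p$ rounds.

*Upper bounds.* Consider a run with at least $N$ rounds, and put $d=n+2$. For $k\le N$, let $\alpha_k$ and $\beta_k$ be the $M$th largest and the $M$th smallest of the residuals $y_i-w_k'x_i$. Record the signs at $(w_k,\alpha_k,\beta_k)$ of the $2\ell$ affine functions
$$y_i-w'x_i-\alpha,\qquad \beta-y_i+w'x_i\tag{8}$$
of $(w,\alpha,\beta)\in\mathbb R^d$. At most $2M-2$ of these signs are positive.

Admissible weights $u_i$ maximize the weighted residual exactly when $u_i=D$ for residuals above $\alpha_k$ and $u_i=0$ for residuals below $\alpha_k$. The minimizers are described in the same way by $\beta_k$. The sign vector therefore determines the face $E_k$. By Proposition 3 the $N$ sign vectors are distinct, so $N\le3^{2\ell}$.

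For the other bound we first perturb the data. The nearest point in Lemma 1 depends continuously on the data and on $\varepsilon$. Since $\lambda>0$, so does $\hat\varepsilon$. The value $\varepsilon_*$ is an infimum of continuous functions of the data and is thus upper semicontinuous. Hence the inequality $\varepsilon_{N-1}>\varepsilon_*$ survives small perturbations. We may therefore assume that no hyperplane contains $n+2$ data points. Then fewer than $2d$ of the functions (8) vanish at any one point.

Fix a $d$-simplex $\Sigma$ containing the $N$ points $(w_k,\alpha_k,\beta_k)$. For each $k$, replace the strict inequalities in its sign conditions by weak ones. The resulting conditions cut a nonempty polytope from $\Sigma$. Choose a vertex $q_k$ of it. This vertex is the unique intersection point of $d$ hyperplanes, each of which is a zero set of a function (8) or supports a facet of $\Sigma$. At most $2M-2$ of the functions (8) are positive at $q_k$. The signs of round $k$ agree with all the nonzero signs at $q_k$, so one point is chosen for at most $3^{2d}$ rounds.

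We count the chosen points by the sampling argument of Clarkson and Shor [5]. Keep each function (8) independently with probability $\pi=1/(2M)$, and let $\mathcal P$ be the part of $\Sigma$ where all kept functions are nonpositive. Each $q_k$ is a vertex of $\mathcal P$ with probability at least $\pi^d(1-\pi)^{2M-2}\ge\pi^d/e$.

The number $f$ of inequalities defining $\mathcal P$ is a sum of independent indicators, $d+1$ of them constant, with mean $d+1+\ell/M$. Hence $\mathbb E\binom fp\le(d+1+\ell/M)^p/p!$. Since $p=\lfloor d/2\rfloor$, Theorem A.2(a) gives
$$N\le3^{2d}\cdot e\,(2M)^d\cdot\frac{2\,(d+1+\ell/M)^p}{p!}.$$
The stated bound follows from $p!\ge(p/e)^p$, $n/2\le p\le n$ and $d\le3n$. □

**Corollary 9 (Orders of growth).**

(i) *For each fixed $D$ there is a constant $c_D$ such that, for all $n$ and all $\ell\ge2pM$,*
$$\Big(\frac{\ell}{4Mn}\Big)^{\lfloor n/2\rfloor+1}\le N(\ell,n,D)\le\Big(\frac{c_D\,\ell}{n}\Big)^{\lfloor n/2\rfloor+1}.$$

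(ii) *For fixed $n$ and fixed $\nu\in(0,1)$, the worst-case number of rounds is $\Omega(\ell^n)$ and $O(\ell^{n+2})$.*

(iii) *If either $D$ or $\nu\in(0,1)$ is fixed, then $\max_nN(\ell,n,D)=2^{\Theta(\ell)}$.*

**Proof.** Parts (i) and (ii) follow by substitution, using $n/2\le p\le n$. For the lower bound in (iii), choose $n$ so that $p=\lfloor\ell/(4M)\rfloor$ in the first case and $n=\lfloor\mu\ell/4\rfloor$ in the second. The upper bound is $9^\ell$. □

## 6. The LP-Newton method

Consider a feasible linear program with $\ell$ variables and $n$ equations,
$$\max\Big\{\sum_ic_i\xi_i\ \Big|\ \sum_i\xi_ia_i=b,\ \ l_i\le\xi_i\le u_i\Big\},\qquad a_i,b\in\mathbb R^n .$$
Let $\mathcal C$ be the zonotope of all points $(\sum_i\xi_ia_i-b,\ \sum_ic_i\xi_i)$ with $\xi$ in the box. It meets the vertical axis, and $\varepsilon_*$ is the optimal value. The maximum of the objective over the box is $r(0)$.

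The LP-Newton method [9] maintains an upper bound $\varepsilon$ on the optimal value. It projects $(0,\varepsilon)$ onto $\mathcal C$ and lowers $\varepsilon$ to the height at which the resulting supporting plane meets the axis. By Lemma 1(i), this height is $\hat\varepsilon$. Its iterations are thus the rounds of Section 3.

**Theorem 10 (Worst case of the LP-Newton method).** *Let $\ell\ge4n$. The method makes at most $(2e\ell/n)^n$ rounds on every feasible instance. There is a feasible rational instance on which it makes at least $\lfloor\ell/(2n)\rfloor^n-1$ rounds from every starting value $\varepsilon_0\ge r(0)$.*

**Proof.** The face $E_k$ is determined by the signs of the $\ell$ numbers $c_i-w_k'a_i$. Proposition 3 and Theorem A.2(b) give the upper bound.

For $b=0$ and the box $[0,1]^\ell$, the program is feasible and $r(w)=\sum_i(c_i-w'a_i)_+$. Every sum of at most $\ell$ hinges arises in this way. Take form (i) of Lemma 7 with $d=n$ and $m=\lfloor\ell/(2n)\rfloor$, make the staircase narrow by a rational rescaling, and apply Lemma 6. □

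With $4n$ variables the method can need $2^n-1$ projections. It is therefore not strongly polynomial, however the projections are computed.

## 7. Discussion

The inequality $\hat\varepsilon<\varepsilon$ of Bi and Bennett has an exact quantitative form. Its constant depends only on the tilt of the competing tube, and the same is true after any number of restarts. Approximating the narrowest tube is fast: by (5) the convergence is superlinear, at a rate that involves neither $\ell$ nor $n$. Reaching that tube exactly can take exponentially many rounds.

These results concern the tube about the training data, and we make no claim about test error. The coefficients in Lemma 7 have a number of digits that grows exponentially with the dimension, so Theorem 10 is consistent with bounds in terms of the encoding length. Our bounds on the number of rounds match for fixed $D$, for the LP-Newton method, and, up to the constant in the exponent, for unrestricted dimension. They do not match when $\nu$ and $n$ are both fixed. In that case the exponent of $\ell$ lies between $n$ and $n+2$, and we leave its value open.

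## Appendix

The first result converts the functions of Sections 3 and 4 into data. Note that every affine function of $w$ is the residual $y-w'x$ of exactly one point $(x,y)$.

**Lemma A.1 (Data with a prescribed tube size).** *Let $\Omega\subset\mathbb R^n$ be bounded. Suppose that, for an integer $h$, either*

(a) *$F=A+B$, where $A$ and $B$ are maxima of affine functions with $h\le\ell/M$ pieces in total, or*

(b) *$F$ is a sum of fewer than $h$ hinges, and $h\le\mu\ell$.*

*Then there are $\ell$ data points and a constant $K$ such that $r\ge K+F$ everywhere, with equality on $\Omega$.*

**Proof.** (a) For each piece $f$ of $A$, take $M$ copies of the point with residual $K+2f$. For each piece $f$ of $B$, take $M$ copies of the point with residual $-K-2f$. Add further copies to reach $\ell$ points. Since $MD\ge1$, the set $\mathcal S$ is the full convex hull. The largest residual is at least $K+2A$, and the smallest is at most $-K-2B$. For large $K$ both bounds are equalities on $\Omega$.

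(b) Write $F=D\sum_{i<h}(f_i)_+$ with affine $f_i$, some possibly zero. Put $f_h=2K/D+\sum_{i<h}f_i$. Take the points with residuals $f_1,\dots,f_h$, together with $\ell-h$ copies of the origin. We have $hD\le1\le(\ell-h)D$. So the largest and smallest residuals over $\mathcal S$ are $D\sum_{i\le h}(f_i)_+$ and $-D\sum_{i\le h}(-f_i)_+$. Thus
$$r=\frac D2\sum_{i\le h}|f_i|\ge\frac D2\Big(f_h+\sum_{i<h}|f_i|\Big)=K+F .$$
Equality holds where $f_h\ge0$, which includes $\Omega$ when $K$ is large. □

**Theorem A.2 (Standard counting bounds).**

(a) *A bounded polyhedron in $\mathbb R^d$ defined by $f\ge d+1$ inequalities has at most $2\binom f{\lfloor d/2\rfloor}$ vertices.*

(b) *For $\ell\ge n$, any $\ell$ affine functions on $\mathbb R^n$ have at most $\sum_{i\le n}2^i\binom\ell i\le(2e\ell/n)^n$ sign vectors in $\{-,0,+\}^\ell$.*

Part (a) follows from McMullen's upper bound theorem [13]. For part (b), a new nonconstant function splits only the cells that meet its zero set, each into at most three parts. The maximal count therefore satisfies $\phi(\ell,n)\le\phi(\ell-1,n)+2\phi(\ell-1,n-1)$, and induction gives the bound.
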